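\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newcommand{\qed}{\hspace*{\fill}$\Box$\par}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\bx}{\mathbf x}
\newcommand{\ind}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{allocation}{Allocation}

\title{Core Allocations for Shared Storage: A One-Inequality Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consumers on a two-period electricity tariff can save money by pooling
storage, provided that they agree on how to divide the bill. Chakraborty,
Baeyens, Poolla, Khargonekar and Varaiya gave closed-form core allocations for
two scenarios: pooling devices that are already installed, and buying a common
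device before demand is known. We prove each result in a few lines from the
inequality $\theta y\le\max\{y,0\}$ for $0\le\theta\le1$. The proofs use no
formula for a coalition's optimal cost, no duality or representation theorem,
and no balancedness criterion. In the second scenario, demands are nonnegative
with finite means, and the closed form needs a regularity condition that is
implicit in the original work. A continuous distribution of total demand
suffices. Without the condition the formula can fail, and the same proof covers
its standard correction for atoms. The allocations and the inequality are
known; the contribution is the direct proof.
\end{abstract}

\begin{IEEEkeywords}
Shared Storage, Core, Newsvendor Game, Cost Allocation
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation}

A battery that serves one household is too large on some days and too small on
others. Neighbors who pool their batteries can set one member's surplus against
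another's deficit. The pool will last only if no group of members pays more
than it would pay alone, that is, if the division of the bill lies in the core
of a cooperative game. Chakraborty \emph{et al.}~\cite{source} gave explicit
rules with this property. Members who are asked to accept such a rule should be
able to check why it works, so a short proof is of practical as well as
mathematical interest.

\subsection{Literature Review}

In~\cite{source}, subadditivity, balancedness and core membership are proved
separately for each of two games. For the investment game, the core proof
starts from each coalition's optimal capacity and cost, taken from~\cite{wu},
and then works with double integrals. Kalathil \emph{et al.}~\cite{kalathil}
had obtained the same cost shares from the Nash equilibrium of an investment
game with a spot market, and had placed them in the core under an alignment
condition on the demands. The daily price behind our proof is their clearing
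price, and they also computed its mean. For installed devices, an analogous
rule for wind producers was shown to be in the core by Khazaei and
Zhao~\cite{khazaei}.

The investment game is a newsvendor game~\cite{hartman}. M\"uller, Scarsini and
Shaked~\cite{muller} proved that such games have nonempty cores, and
Montrucchio and Scarsini~\cite{montrucchio} constructed a core element. The
closest work to ours is that of Chen and Zhang~\cite{chen}, who obtain core
allocations from strong duality for stochastic linear programs, in the manner
of Owen~\cite{owen}. The idea of charging every player at the dual prices of
the grand coalition belongs to this line of work.

Another route passes through risk measures. One first expresses each
coalition's optimal cost through the expected shortfall of its
demand~\cite{ru}. One then represents expected shortfall as a maximum of
weighted means~\cite{fs}; see~\cite{ew,hm} for a survey and an elementary proof.
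Finally, one allocates cost with the maximizing
weight~\cite{denault,kalkbrener}. Our treatment of atoms is the standard one
from this literature~\cite{at,kalkbrener}.

\subsection{Contributions and Paper Organization}

We prove the main result of~\cite{source}, that its two allocations lie in the
respective cores, directly from the definition of the cost. For the second
allocation we assume finite means and condition~\eqref{eq:H} below, which holds
at every optimal capacity if total demand has a continuous distribution. For
other distributions we prove the corrected formula.

The saving comes from comparing a coalition's bill with its cost at
\emph{every} capacity, instead of at its best one. One inequality bounds that
cost below by an affine function of the capacity. This function has slope zero,
and its constant value is the bill. No proper coalition's sizing problem is
therefore solved, dualized or identified with a risk measure. Optimality of the
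common capacity comes out of the same computation, and subadditivity and
balancedness follow at once.

The inequality itself is standard. In the language of~\cite{chen}, it and its
equality case amount to weak duality and complementary slackness. We claim no
new allocation or duality principle. Our point is that this one step is a
complete proof, so that the sizing formula, the strong duality theorem and the
two expected shortfall theorems of the routes above can all be omitted. No
cited result is used in our proofs.

Section~\ref{sec:prob} sets up the model and Section~\ref{sec:back} fixes the
terminology. Section~\ref{sec:main} states the theorems, and
Section~\ref{sec:ben} computes the savings. Section~\ref{sec:case} works
through an example, and Section~\ref{sec:concl} concludes. The proofs are in
the appendix.

\section{Problem Formulation}
\label{sec:prob}

\subsection{System Model}

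The model is that of~\cite{source}. The consumers $\cN=\{1,\ldots,N\}$ exchange
energy without losses. Energy costs $\pi_h$ at peak times and $\pi_\ell<\pi_h$
at other times, and we put $\pi_\delta=\pi_h-\pi_\ell$. The peak demand of
consumer $i$ is written $\bx_i$ when it is random and $x_i$ when it has been
observed. For demands, capacities and cost shares, a set used as a subscript
denotes a sum, as in $x_\cS=\sum_{i\in\cS}x_i$. We write $y^+=\max\{y,0\}$.

\subsection{Cost of Storage}

A group with peak demand $x$ and capacity $C$ buys $\min\{x,C\}$ at the low
price and the rest at the high price. Its daily energy cost is
\begin{equation*}
\pi_\ell\min\{x,C\}+\pi_h(x-C)^+=\pi_\ell x+\pi_\delta(x-C)^+.
\end{equation*}
To this it adds the daily capital cost of its storage.

The only nonlinear term is the positive part. For real $y$ and
$\theta\in[0,1]$,
\begin{equation}\label{eq:key}
\theta y\le y^+,
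\end{equation}
with equality exactly when $y>0$ and $\theta=1$, or $y<0$ and $\theta=0$, or
$y=0$.

\section{Background: Cost Sharing Games}
\label{sec:back}

A \emph{cost game} $(\cN,w)$ assigns a real cost $w(\cS)$ to each coalition
$\cS\subseteq\cN$, with $w(\emptyset)=0$.

\begin{definition}[Core]
A vector $z\in\mathbb R^N$ is in the \emph{core} if $z_\cS\le w(\cS)$ for all
$\cS\subseteq\cN$, with equality for $\cS=\cN$.
\end{definition}

\begin{definition}[Subadditivity]
The game is \emph{subadditive} if $w(\cS\cup\cT)\le w(\cS)+w(\cT)$ whenever
$\cS\cap\cT=\emptyset$.
\end{definition}

\begin{definition}[Balancedness]\label{def:bal}
The game is \emph{balanced} if $w(\cN)\le\sum_\cS\alpha(\cS)w(\cS)$ for all
weights $\alpha(\cS)\ge0$ such that $\sum_{\cS\ni i}\alpha(\cS)=1$ for
every~$i$.
\end{definition}

\section{Main Results}
\label{sec:main}

\subsection{Scenario I: Realized Cost of Installed Storage}

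\subsubsection{The Game and Its Properties}
Consumer $i$ owns capacity $C_i$, with daily capital cost $\pi_i$ per unit. On
a day with demands $x_i$, coalition $\cS$ would pay
\begin{equation}\label{eq:u}
u(\cS)=\sum_{i\in\cS}\pi_iC_i+\pi_\ell x_\cS+\pi_\delta(x_\cS-C_\cS)^+.
\end{equation}

\begin{theorem}\label{th:prop1}
The game $(\cN,u)$ is subadditive and balanced.
\end{theorem}
\paragraph*{Proof} Part D of the appendix.

\subsubsection{Dividing the Realized Cost}
Members settle their surpluses and deficits at the high price if the pooled
storage runs out, and at the low price otherwise.

\begin{allocation}[\cite{source}]\label{al:1}
For $i\in\cN$, let
\begin{equation*}
\xi_i=
\begin{cases}
\pi_iC_i+\pi_h(x_i-C_i)+\pi_\ell C_i,& x_\cN\ge C_\cN,\\
\pi_iC_i+\pi_\ell x_i,& x_\cN<C_\cN.
\end{cases}
\end{equation*}
\end{allocation}

\begin{theorem}\label{th:core1}
Allocation~\ref{al:1} is in the core of $(\cN,u)$.
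\end{theorem}
\paragraph*{Proof} Part A of the appendix.

These two statements are Theorems~2--4 of~\cite{source}.

\subsection{Scenario II: Expected Cost of a Joint Investment}

\subsubsection{The Game and Its Properties}
Capacity is now bought before demand is known, at a common daily price $\pi_s$
per unit. Throughout this scenario, the $\bx_i$ are nonnegative with finite
means and arbitrary dependence, and $0<\pi_s\le\pi_\delta$.\footnote{The upper
bound is the viability assumption of~\cite{source}. The case $\pi_s=0$ is
trivial: letting $C\to\infty$ gives $v(\cS)=\pi_\ell\E[\bx_\cS]$, an additive
game with core allocation $\pi_\ell\E[\bx_i]$.}
Put $p=\pi_s/\pi_\delta\in(0,1]$. The expected cost of coalition $\cS$ with
capacity $C$, and its optimal cost, are
\begin{align*}
J_\cS(C)&=\pi_\ell\E[\bx_\cS]+\pi_sC+\pi_\delta\E[(\bx_\cS-C)^+],\\
v(\cS)&=\inf_{C\ge0}J_\cS(C).
\end{align*}

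\begin{theorem}\label{th:prop2}
For nonnegative demands with finite means and $0<\pi_s\le\pi_\delta$, the game
$(\cN,v)$ is subadditive and balanced.
\end{theorem}
\paragraph*{Proof} Part D of the appendix.

\subsubsection{Dividing the Expected Cost}
Suppose that the capacity $C^*\ge0$ runs out with probability $p$:
\begin{equation}\label{eq:H}
\Prob\{\bx_\cN\ge C^*\}=p.
\end{equation}
If the distribution function $F_\cN$ of $\bx_\cN$ is continuous, this is the
sizing rule $F_\cN(C^*)=1-p$ of~\cite{wu,source}. It then has a solution by the
intermediate value theorem, since $F_\cN(0)=0$.

\begin{allocation}[\cite{kalathil,source}]\label{al:2}
For $i\in\cN$, let
\begin{equation*}
\zeta_i=\pi_\ell\E[\bx_i]+\pi_s\E[\bx_i\mid\bx_\cN\ge C^*].
\end{equation*}
\end{allocation}

\begin{theorem}\label{th:core2}
Under the assumptions of Theorem~\ref{th:prop2}, let $C^*\ge0$
satisfy~\eqref{eq:H}. Then $C^*$ minimizes $J_\cN$, and Allocation~\ref{al:2}
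is in the core of $(\cN,v)$.
\end{theorem}
\paragraph*{Proof} Part B of the appendix.

Theorems~\ref{th:prop2} and~\ref{th:core2} give Theorems~6--8 of~\cite{source}.
Condition~\eqref{eq:H} is not an added restriction: the proof in~\cite{source}
uses it when it replaces $1-\gamma_\cS$, which is our $p$, by the probability
that the storage runs out. The case $N=1$ of Theorem~\ref{th:core2} is the
sizing formula that~\cite{source} imports from~\cite{wu}.

\subsubsection{Demand with Atoms}
If $F_\cN$ has jumps, \eqref{eq:H} may have no solution, and
Allocation~\ref{al:2} may fail to cover the cost (Section~\ref{sec:case}). The
remedy is to count a tie as a fraction of a shortage. Choose $C^*\ge0$ with
\begin{equation}\label{eq:Q}
\Prob\{\bx_\cN>C^*\}\le p\le\Prob\{\bx_\cN\ge C^*\}.
\end{equation}
Then there is $t\in[0,1]$ for which
\begin{equation}\label{eq:theta}
\theta=\ind\{\bx_\cN>C^*\}+t\,\ind\{\bx_\cN=C^*\}
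\end{equation}
has mean $p$.

\begin{allocation}[cf.~\cite{chen,kalkbrener}]\label{al:3}
For $i\in\cN$, let
\begin{equation*}
\zeta_i=\pi_\ell\E[\bx_i]+\pi_\delta\E[\theta\bx_i].
\end{equation*}
\end{allocation}

Under~\eqref{eq:H} we may take $t=1$ and recover Allocation~\ref{al:2}, so we
keep the same symbol.

\begin{theorem}\label{th:core3}
Under the assumptions of Theorem~\ref{th:prop2}, capacities $C^*\ge0$
satisfying~\eqref{eq:Q} exist, and they are exactly the minimizers of $J_\cN$
on $[0,\infty)$. For each of them, Allocation~\ref{al:3} is in the core of
$(\cN,v)$.
\end{theorem}
\paragraph*{Proof} Part C of the appendix.

In particular, if $F_\cN$ is continuous, every optimal capacity
satisfies~\eqref{eq:H}, and Theorem~\ref{th:core2} applies to all of them.

\subsubsection{Dividing the Realized Cost}
The two scenarios share a proof because the second rule is the mean of the
first. Assume~\eqref{eq:H}, split $C^*$ into any fixed shares $C_i$, and apply
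Allocation~\ref{al:1} each day with $\pi_i=\pi_s$. With
$\theta=\ind\{\bx_\cN\ge C^*\}$, the mean bill of consumer $i$ is
\begin{equation*}
\E[\pi_sC_i+\pi_\ell\bx_i+\pi_\delta\theta(\bx_i-C_i)]=\zeta_i,
\end{equation*}
because $\pi_\delta\E[\theta]=\pi_s$. The settlement price
$\pi_\ell+\pi_\delta\theta$ is the clearing price of~\cite{kalathil}.

\section{Benefit of Cooperation}
\label{sec:ben}

What a coalition saves by staying in the pool is determined by the slack
in~\eqref{eq:key}, which is $y^+-\theta y=\theta(-y)^++(1-\theta)y^+$.

\subsection{Scenario I}
By~\eqref{eq:u} and~\eqref{eq:chain1} below, the saving $u(\cS)-\xi_\cS$ is
$\pi_\delta(C_\cS-x_\cS)^+$ if $x_\cN\ge C_\cN$, and
$\pi_\delta(x_\cS-C_\cS)^+$ otherwise. This agrees with~\cite{source}.

\subsection{Scenario II}
By~\eqref{eq:chain2} below, the saving $v(\cS)-\zeta_\cS$ equals
\begin{equation*}
\pi_\delta\inf_{C\ge0}
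\E\big[\theta(C-\bx_\cS)^++(1-\theta)(\bx_\cS-C)^+\big].
\end{equation*}
In both scenarios, a coalition gains on the days when it would have a surplus
while the pool is short, or a deficit while the pool has energy to spare.

\section{Case Study}
\label{sec:case}

A small example shows that~\eqref{eq:H} cannot simply be dropped. Take the
prices of~\cite{source}, namely $\pi_h=55$, $\pi_\ell=20$ and $\pi_s=15$, so
that $p=3/7$. Let two consumers have independent demands, each equal to $0$ or
$1$ with probability $1/2$. Alone, each buys one unit of capacity and has
expected cost $25$. Together, their unique optimal capacity is $C^*=1$, and
$v(\cN)=20+15+35/4=43.75$.

Here $\Prob\{\bx_\cN\ge1\}=3/4\ne p$. The formula of Allocation~\ref{al:2}
charges each consumer $10+15\cdot\frac23=20$, which leaves $3.75$ unpaid.
Allocation~\ref{al:3} has $t=5/14$ and charges each consumer
$10+35(1+t)/4=21.875$. This covers the cost exactly and is less than $25$.

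\section{Conclusions}
\label{sec:concl}

Both core theorems of~\cite{source} follow by replacing a coalition's deficit
$y^+$ with $\theta y$, where $\theta$ records whether the pooled storage runs
out. The replacement makes the cost additive over consumers, never raises it,
and leaves it unchanged for the whole pool. In the investment game,
condition~\eqref{eq:H} also makes the capacity cancel in expectation. When an
atom of total demand prevents~\eqref{eq:H}, a fractional value of $\theta$ on
that atom restores the cancellation.

\appendix[Proofs]

\subsection{Proof of Theorem~\ref{th:core1}}

Let $\theta=\ind\{x_\cN\ge C_\cN\}$. Summing Allocation~\ref{al:1} over $\cS$
and applying~\eqref{eq:key} gives
\begin{equation}\label{eq:chain1}
\xi_\cS=\sum_{i\in\cS}\pi_iC_i+\pi_\ell x_\cS
+\pi_\delta\theta(x_\cS-C_\cS)\le u(\cS).
\end{equation}
By the choice of $\theta$, equality holds for $\cS=\cN$.
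\qed

\subsection{Proof of Theorem~\ref{th:core2}}

Let $\theta=\ind\{\bx_\cN\ge C^*\}$, so that $\pi_\delta\E[\theta]=\pi_s$
by~\eqref{eq:H}. For every $\cS$ and every $C\ge0$, this identity
and~\eqref{eq:key} give
\begin{align}
\zeta_\cS&=\pi_\ell\E[\bx_\cS]+\pi_\delta\E[\theta\bx_\cS]\nonumber\\
&=\pi_\ell\E[\bx_\cS]+\pi_sC+\pi_\delta\E[\theta(\bx_\cS-C)]\nonumber\\
&\le J_\cS(C).\label{eq:chain2}
\end{align}
Hence $\zeta_\cS\le v(\cS)$. By the choice of $\theta$, equality holds
in~\eqref{eq:chain2} for $\cS=\cN$ and $C=C^*$. Thus
$\zeta_\cN\le v(\cN)\le J_\cN(C^*)=\zeta_\cN$.
\qed

\subsection{Proof of Theorem~\ref{th:core3}}

Since $p>0$ and $F_\cN$ is right-continuous, there is a least $C^*\ge0$ with
$F_\cN(C^*)\ge1-p$. Every $c<C^*$ has $F_\cN(c)\le1-p$, by minimality if
$c\ge0$ and because $\bx_\cN\ge0$ if $c<0$. So~\eqref{eq:Q} has a solution.

For any solution, the weight~\eqref{eq:theta} lies in $[0,1]$, has mean $p$,
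and gives equality in~\eqref{eq:key} at $y=\bx_\cN-C^*$. Part~B used nothing
else about $\theta$. Hence $C^*$ is optimal and Allocation~\ref{al:3} is in the
core.

If $C'$ is any minimizer of $J_\cN$, then~\eqref{eq:chain2} is an equality for
$\cS=\cN$ and $C=C'$. The equality case of~\eqref{eq:key} gives
\begin{equation*}
\ind\{\bx_\cN>C'\}\le\theta\le\ind\{\bx_\cN\ge C'\}
\end{equation*}
almost surely. Taking expectations shows that $C'$ satisfies~\eqref{eq:Q}.
\qed

\subsection{Proof of Theorems~\ref{th:prop1} and~\ref{th:prop2}}

Let $w$ be $u$ or $v$, and let $z$ be the core allocation given by
Theorem~\ref{th:core1} or Theorem~\ref{th:core3}, respectively. For weights as
in Definition~\ref{def:bal},
\begin{equation*}
w(\cN)=z_\cN=\sum_\cS\alpha(\cS)z_\cS\le\sum_\cS\alpha(\cS)w(\cS).
\end{equation*}
For disjoint nonempty $\cS$ and $\cT$, apply the same theorem with
$\cS\cup\cT$ as the set of all consumers. A coalition's cost depends only on
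its own members, so the resulting allocation $z'$ satisfies
\begin{equation*}
w(\cS\cup\cT)=z'_\cS+z'_\cT\le w(\cS)+w(\cT).
\end{equation*}
If $\cS$ or $\cT$ is empty, there is nothing to prove.
\qed

\end{document}
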